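# 勢力圏法の収束定理の簡単な証明

Claude

*Autonomous unpublished manuscript*

鈴木の勢力圏法（アルゴリズムⅠ）の収束定理に短い証明を与える．最適解が存在し，最適値が既知で，各制約の係数ベクトルのノルムが目的関数の係数ベクトルのノルムより小さいと仮定する．ステップ幅は目的関数値が最適値に達するように定める．このとき，任意の初期点から生成される点列は一つの最適解に収束する．証明では，点列の閉包のうち，固定した最適解に最も近い点に着目する．収束の速さは扱わない．

# A NEAREST-POINT PROOF OF CONVERGENCE FOR THE REGION-OF-INFLUENCE METHOD

We give a short proof that Suzuki's region-of-influence method (Algorithm I) converges to an optimum solution of a linear program from any starting point. The assumptions are Suzuki's: an optimum solution exists, the optimum value is known, and every constraint vector is shorter than the cost vector. Each step is taken up to the optimum objective level, as in his description of the method. The proof fixes an optimum solution and considers the point nearest to it in the closure of the iterates. That point is the limit. No estimate of the progress per step, summation of residuals or error bound is needed. The proof gives no rate of convergence.

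## 1. Introduction

Suzuki [1] proposed a Newton-like method for linear programs with a known optimum value. His main result, Proposition 5 of [1], is that the iterates converge to an optimum solution. As we will see, his method is a form of the relaxation method of Agmon [2] and of Motzkin and Schoenberg [3]. It is also Polyak's subgradient method [4] applied inside a hyperplane. The convergence of these methods is classical.

The usual proof bounds from below the decrease of the squared distance to a solution, deduces that the residuals vanish, and passes to a convergent subsequence. Recent instances are [5, Theorem 3.14] and [6, Theorem 22]. Qualitative arguments with cluster points are also known, from the work of Eremin [7], Elsner, Koltracht and Neumann [8], and Zangwill [9].

In this note one triangle inequality and one choice of a nearest point do the work. Monotonicity of the distances to the solutions is the idea of Fejér used in [2] and [3]. Choosing an extreme point of a compact set which a further step would improve is also a familiar device, as in the usual proof of Edelstein's fixed point theorem [10]. Our contribution is the short proof obtained by combining them. It uses no result of the papers cited.

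## 2. Problem

The linear program is

$$\text{Minimize}\quad z=c^tx\qquad\text{subject to}\quad a_i^tx\ge b_i\quad(i=1,\dots,N),\tag{1}$$

where $x\in R^n$ and any sign constraints are counted among the rows. Norms are Euclidean. The hypotheses of [1] are in force throughout:

(A1) The set $S^*$ of optimum solutions of (1) is nonempty.

(A2) The optimum value $z^*$ is given.

(A3) $\|a_i\|<\|c\|$ for every $i$.

We write $H=\{x\mid c^tx=z^*\}$. Thus $S^*$ is the set of feasible points of $H$.

## 3. Region of Influence and Projections

The region of influence of the objective is

$$V_0=\{x\mid c^tx-z^*\le a_i^tx-b_i\ \text{ for all } i\}.$$

Put $\tilde a_i=a_i-c$, $\tilde b_i=b_i-z^*$ and $w_i=-\tilde a_i^tc=\|c\|^2-a_i^tc$. By (A3), $w_i>0$. Define

$$r_i(x)=(\tilde b_i-\tilde a_i^tx)/w_i,\qquad \beta(x)=\max_i r_i(x).\tag{2}$$

Then $V_0=\{x\mid\beta(x)\le0\}$, and directly from (2),

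$$r_i(x-\lambda c)=r_i(x)-\lambda\qquad(x\in R^n,\ \lambda\in R),\tag{3}$$

$$r_i(x)=(b_i-a_i^tx)/w_i\qquad(x\in H).\tag{4}$$

**Proposition 1** On $H$ we have $\beta\ge0$, with equality exactly on $S^*$.

**Proof** By (4), a point $x\in H$ is feasible if and only if $\beta(x)\le0$. If $\beta(x)<0$, all constraints hold strictly at $x$. A small move along $-c$ would then give a feasible point with value below $z^*$. □

Let $F_i=\{x\in H\mid r_i(x)=0\}$. When this affine subspace is nonempty, $\pi_i$ will denote the orthogonal projection onto it. The map $\pi_i$ is affine and hence continuous.

**Proposition 2** If $x\in H$ and $r_i(x)>0$, then $F_i$ is nonempty and

$$\|\pi_i(x)-s\|<\|x-s\|\qquad\text{for every } s\in S^*.\tag{5}$$

**Proof** Since $r_i(x)>0\ge r_i(s)$, the segment from $x$ to $s$ meets $F_i$ at a point $y$. The points $x$, $\pi_i(x)$, $y$ form a right triangle, possibly with $y=\pi_i(x)$. Its hypotenuse is $xy$, and $x\ne\pi_i(x)$. Therefore

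$$\|\pi_i(x)-s\|\le\|\pi_i(x)-y\|+\|y-s\|<\|x-y\|+\|y-s\|=\|x-s\|.\qquad\square$$

## 4. The Method

One iteration moves parallel to $c$ to the boundary of $V_0$, and then returns to $H$ along the projection of $c$ onto a boundary hyperplane.

**Algorithm I**

*Step 0:* Take any $x^0\in R^n$ and set $k=0$.

*Step 1:* Select any index $i=i_k$ with $r_i(x^k)=\beta(x^k)$, and put

$$\tilde x^k=x^k-\beta(x^k)\,c.\tag{6}$$

*Step 2:* If $\tilde x^k\in H$, put $x^{k+1}=\tilde x^k$. Otherwise put

$$x^{k+1}=\tilde x^k+\alpha_kP_kc,\qquad P_k=I-\frac{\tilde a_i\tilde a_i^t}{\|\tilde a_i\|^2},\qquad \alpha_k=\frac{z^*-c^t\tilde x^k}{\|P_kc\|^2}.\tag{7}$$

Increase $k$ by 1 and return to Step 1.

Two details of [1] need comment. First, formula (11) there reads $\alpha_k=\|c\|^2\beta(x^k)/\|P_kc\|^2$, which agrees with (7) when $x^k\in H$. That formula always preserves $c^tx^k$, so it cannot lead to an optimum from a point outside $H$. The step (7) is the one described in words in [1] and used in its Example 2. Second, we omit the stopping test $\beta(x^k)<\varepsilon$ in order to study the whole sequence. The test is meaningful only on $H$, and by Proposition 1 it never succeeds there when $\varepsilon=0$.

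## 5. Validity of the Algorithm

By (3), moving $x^0$ parallel to $c$ changes neither the admissible indices $i_0$ nor $\tilde x^0$. Hence it does not change the later iterates, and we may assume $x^0\in H$.

**Proposition 3** Let $x^k\in H$ and $i=i_k$. If $x^k\in S^*$, then $x^{k+1}=x^k$. Otherwise $r_i(x^k)>0$, the step (7) is defined, and

$$x^{k+1}=\pi_i(x^k).\tag{8}$$

In both cases $x^{k+1}\in H$.

**Proof** In the first case $\beta(x^k)=0$, so $x^{k+1}=\tilde x^k=x^k$. In the second case $r_i(x^k)=\beta(x^k)>0$, so $\tilde x^k\notin H$. Since $r_i\le0$ on $S^*$, the function $r_i$ is not constant on $H$. Thus $\tilde a_i$ is not parallel to $c$, and $P_kc\ne0$.

The choice of $\alpha_k$ puts $x^{k+1}$ in $H$, because $c^tP_kc=\|P_kc\|^2$. Also $r_i(x^{k+1})=r_i(\tilde x^k)=0$, by $\tilde a_i^tP_kc=0$ and (3). So $x^{k+1}\in F_i$. Finally, $x^{k+1}-x^k$ is a linear combination of $c$ and $\tilde a_i$, both of which are normal to $F_i$. □

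**Proposition 4 (Convergence theorem)** Assume (A1)–(A3). For every $x^0\in R^n$ and every choice of the indices in Step 1, the sequence $\{x^k\}$ of Algorithm I converges to a point of $S^*$.

**Proof** If some iterate is optimal, the sequence is constant from then on. Otherwise, by (5) and (8),

$$\|x^k-s\|\ \text{ decreases with } k,\ \text{ for every } s\in S^*.\tag{9}$$

In particular, the closure $K\subset H$ of the set of iterates is compact. Fix $s\in S^*$, and let $\hat x$ be a point of $K$ nearest to $s$.

There are finitely many rows, so for some $i$ the point $\hat x$ lies in the closure of $\{x^k\mid i_k=i\}$. Every point $x$ of this set satisfies

$$r_i(x)=\beta(x)\qquad\text{and}\qquad\pi_i(x)\in K,$$

and by continuity so does $\hat x$. If $r_i(\hat x)$ were positive, (5) would make $\pi_i(\hat x)$ a point of $K$ nearer to $s$ than $\hat x$. Hence $\beta(\hat x)\le0$, that is, $\hat x\in S^*$.

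Now (9) applies to $\hat x$. The distances $\|x^k-\hat x\|$ decrease, and their infimum is $0$ because $\hat x\in K$. □

It follows that $\beta(x^k)\to0$ and $\tilde x^k\to\hat x$. In particular, the stopping test succeeds after finitely many iterations for any $\varepsilon>0$.

The segment in Proposition 2 also gives Proposition 6 of [1] for points of $H$. If row $i$ is the only row violated at $x\in H$, all other rows hold along the segment. The crossing point $y$ is then an optimum solution at which row $i$ is active.

## 6. Illustrative Example

Example 2 of [1] is

$$\begin{array}{lrl}
\text{Minimize}& -3x_1-2x_2-4x_3&\\
\text{subject to}& -x_1-x_2-2x_3&\ge-4\\
& -2x_1-2x_3&\ge-5\\
& -2x_1-x_2-3x_3&\ge-7\\
& x_1,\ x_2,\ x_3&\ge0,
\end{array}\tag{10}$$

with $z^*=-21/2$ attained at $x^*=(5/2,3/2,0)^t$. Here $(w_1,w_2,w_3)=(16,15,9)$. The sets $F_1$ and $F_2$ are the lines through $x^*$ with directions $u=(0,-2,1)^t$ and $v=(-2,-1,2)^t$. From $x^0=0$ we obtain $x^1=x^*+(3/5)u$.

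At $x^*+\lambda u$ with $0<\lambda\le3/5$, row 2 is selected, since $r_2=2\lambda/15$ exceeds $r_3=(\lambda-1/2)/9$ and the other rows hold. By (8) the next point is $x^*+(4\lambda/9)v$. There only row 1 is violated, and the following point is $x^*+(16\lambda/45)u$. Thus

$$x^{2j+1}=x^*+\frac35\Big(\frac{16}{45}\Big)^ju,\qquad x^{2j+2}=x^*+\frac4{15}\Big(\frac{16}{45}\Big)^jv\qquad(j\ge0).\tag{11}$$

The set $K$ consists of the iterates together with $x^*$. The point $\hat x$ of the proof is $x^*$, which no iterate reaches.

A side remark in [1] asserts that its Algorithm II, which eliminates a variable whenever exactly one row is violated, terminates even for $\varepsilon=0$. That assertion is separate from the convergence theorem and needs a further hypothesis. If the first three rows of (10) are each listed twice, no elimination ever occurs, and Algorithm II follows the infinite sequence (11).

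## 7. Conclusion

Under (A1)–(A3) we proved the convergence of Algorithm I for arbitrary starting points and arbitrary tie-breaking. Compared with [1] and the usual proof for relaxation methods, the argument dispenses with the closed formula for the step, the quantitative decrease inequality, the preliminary proof that the residuals vanish, and the extraction of subsequences. It also supplies the uniqueness of the accumulation point, which [1] infers from boundedness and vanishing residuals without further argument.

The gain over the qualitative arguments of [7]–[9] is smaller, and we claim no new convergence principle. Those arguments compare the limiting distance to a solution at a cluster point and at its image. Here the choice of $\hat x$ makes that comparison unnecessary. For a rate of convergence, an estimate such as Agmon's [2] is still required.
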